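# Beyond the Pair Condition: What Experiments Identify in Rank-Faithful Linear Cyclic Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every graph and every set of surgical experiments, what the experimental effects reveal about a rank-faithful linear causal model with feedback and arbitrary latent confounding. Rank faithfulness holds for almost all coefficients on any graph, and the graph is not assumed known. If feedback loops have gain below one, the model is identified among such models exactly when a *boundary condition*, checkable in polynomial time, holds. The pair-condition theorem of Eberhardt, Hoyer and Scheines (2010) is a special case of our result. When the boundary condition fails, we describe the remaining underdetermination. The pair condition requires an intervention on each of the $n$ variables. In contrast, on a random graph with bounded in-degrees of at least three, two experiments on $s$ variables each satisfy the boundary condition with probability $1-O(1/n+0.95^s)$. We give a recovery procedure that is polynomial for bounded in-degree, and show that the condition is unchanged when the intervention targets are unknown.

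## 1 INTRODUCTION

Experiments can separate causal influence from hidden confounding, but in a large system far more variables can be measured than manipulated. It is therefore important to know how much of a system can be learned by manipulating a small part of it.

For linear models with cycles and latent variables the standard answer is discouraging. Eberhardt, Hoyer and Scheines (2010) showed that experimental effects identify all total effects if and only if the *pair condition* holds: for each ordered pair of variables, some experiment must randomize the first and leave the second alone. Every variable must then be manipulated, and at least $\log_2 n$ experiments are needed. They attribute the severity of this condition to the absence of any faithfulness assumption. This leaves open what the right condition is once accidental cancellations are excluded.

Consider two rings on a prime number $n\ge 11$ of variables. In the first, $x_u$ has parents $x_{u-1}$ and $x_{u-2}$. Adding a multiple of the equation of $x_{u-1}$ to that of $x_u$ introduces one new parent and one free parameter. The result is an unremarkable model, and only an intervention on $x_{u-1}$ can refute it. In the second ring, $x_u$ has parents $x_{u-1}$ and $x_{u-3}$. The same operation now introduces two new parents, whose coefficients are exactly proportional in two different equations. We will see that if such coincidences are excluded and loop gains are below one, any two disjoint experiments on four variables each identify the second ring, however large it is. The first ring still requires an intervention on every variable.

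Several lines of work bear on this question. Hyttinen et al. (2012) gave full proofs for the pair condition and showed that covariances add nothing about the direct effects when confounding is unrestricted. Hyttinen et al. (2013) connected the smallest designs satisfying it to separating systems. Hyttinen et al. (2010) added constraints derived from independences under faithfulness, without characterizing what is identified for a given graph. Rothenhäusler et al. (2015) need only three environments, but these must shift every variable. Wai et al. (2016) give a sufficient expansion condition for recovering sparse nonnegative networks from perturbations. Pfister and Peters (2022) identify a single sparse equation from few instruments, with sufficient graphical conditions for a childless response in an acyclic graph.

The closest techniques come from observational models with independent disturbances. Adams et al. (2021) characterize identifiable acyclic latent structures through bottlenecks and a rank form of faithfulness. Our condition is an analogue of theirs with the arrows reversed. Dai et al. (2026) use matching ranks to characterize equivalence of non-Gaussian models with cycles. Both concern one fixed set of observed variables, whereas surgical experiments constrain each equation through its own set of manipulated variables.

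This paper gives the necessary and sufficient condition for the experimental problem, under rank faithfulness and a bound on loop gains (Theorem 1). It then describes the faithful models that remain possible after any set of experiments (Theorem 2). For random graphs with bounded in-degrees of at least three, the number of variables that must be manipulated to reach failure probability $\varepsilon$ is of order $\log(1/\varepsilon)$ for all large $n$ (Theorem 3). Finally, the targets need not be known (Theorem 4). All results concern population quantities.

## 2 MODEL

The measured variables are indexed by $V=\{1,\dots,n\}$ and satisfy

$$\mathbf x:=\mathbf B\mathbf x+\mathbf e .$$

The matrix $\mathbf B$ of direct effects has zero diagonal. The disturbances have mean zero and an otherwise arbitrary joint distribution, which accounts for the latent variables. Put $\mathbf W=\mathbf I-\mathbf B$. Its row $\mathbf w_u$ is the *structural equation* of $u$. We write $\mathbf W_X$ for the rows in $X$, $\langle X\rangle$ for their span, and $\mathbf W_{X,C}$ for their restriction to the columns in $C$.

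The graph has an edge $i\to u$ when $\mathbf B_{ui}\neq0$. For $X\subseteq V$ let

$$F(X)=X\cup\bigcup_{u\in X}\mathrm{pa}(u),\qquad \delta(X)=|F(X)|-|X| .$$

Thus $F(u)=F(\{u\})$ is the support of $\mathbf w_u$. The number $\delta(X)$ is the size of the *boundary* of $X$, the set of its parents that lie outside it.

An experiment $\mathcal E_k=(J_k,U_k)$, $k=1,\dots,m$, randomizes the variables in $J_k$ and retains the equations of $U_k=V\setminus J_k$. We call $\mathbf B$ a *model* if $\mathbf W$ and all $\mathbf W_{U_k,U_k}$ are invertible. The *experimental effects* are the entries of $-\mathbf W_{U_k,U_k}^{-1}\mathbf W_{U_k,J_k}$. The *response matrix* $\mathbf R_k$ is the $n\times|J_k|$ matrix with these entries in the rows $U_k$ and the identity in the rows $J_k$.

Eberhardt et al. (2010) assume *stability*: every principal submatrix of $\mathbf B$ has spectral radius below one. Direct and total effects then determine each other, so we speak only of identifying $\mathbf B$. Our uniqueness proofs do not need stability. The alternatives constructed in our necessity proofs are arbitrarily close to $\mathbf B$, so they are stable whenever $\mathbf B$ is.

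The experiments enter through the sets

$$N_u=\bigcap_{k:\,u\in U_k}U_k ,$$

where an empty intersection is $V$. For $j\ne u$, the pair condition holds for $(j,u)$ exactly when $j\notin N_u$. We have $u\in N_u$, and $j\in N_u$ implies $N_j\subseteq N_u$.

Two variables lie in the same *cell* if they are randomized in the same experiments, or equivalently if $N_u=N_j$. Each $N_u$ is a union of cells. A permutation $\pi$ with $u\in N_{\pi(u)}$ for all $u$ preserves every cell, since the inclusions $N_u\subseteq N_{\pi(u)}$ are equalities around each cycle of $\pi$.

Let $\nu(X,C)$ be the largest number of nonzero entries of $\mathbf W_{X,C}$ with no two in a common row or column. This *matching number* depends only on the graph and is an upper bound on the rank. By König's theorem,

$$\nu(X,C)=\min_{Y\subseteq X}\bigl(|X\setminus Y|+|F(Y)\cap C|\bigr).\tag{1}$$

We use two assumptions, both relative to the experiments.

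* A model is **rank faithful**, or *faithful* for short, if $\operatorname{rank}\mathbf W_{X,C}=\nu(X,C)$ for all $u$, all $X\subseteq N_u$ and all $C\subseteq V$.
* A model is **damped** if every directed cycle contained in a single cell has gain below one. The *gain* is the absolute value of the product of the coefficients on the cycle.

The first is a version of the matching property of Hoffman and McCormick (1984), and it does not restrict the latent variables. It holds for almost all coefficients on any graph. Indeed, distinct perfect matchings of a square submatrix use distinct sets of off-diagonal entries of $\mathbf W$, so their terms in the determinant cannot cancel identically.

The second weakens the cycle-product assumption of Rothenhäusler et al. (2015). It excludes the reversal of feedback loops described by Lacerda et al. (2008).

When the pair condition holds for all pairs, every $N_u$ is a singleton and *every model satisfies both assumptions*.

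## 3 PROCEDURE

We first find the space of equations compatible with the data for each variable. We then single out the structural equations within these spaces, and finally assign each equation to its variable.

### 3.1 EXPERIMENTAL EFFECTS TO CANDIDATE EQUATIONS

The columns of $\mathbf R_k$ form a basis of $\ker\mathbf W_{U_k}$. As the rows of $\mathbf W$ are independent, the data determine the spaces

$$L_u=\{\mathbf w:\ \mathbf w\mathbf R_k=0\text{ whenever }u\in U_k\}=\langle N_u\rangle .\tag{2}$$

Call two models *equivalent* if they have the same experimental effects. Primes refer to a second model throughout. The following lemma is in substance due to Hyttinen et al. (2012).

**Lemma 1** *A matrix $\mathbf B'$ with zero diagonal is a model equivalent to $\mathbf B$ if and only if $\mathbf W'=\mathbf Q\mathbf W$, with $\mathbf Q$ invertible and $\mathbf Q_{uj}=0$ for $j\notin N_u$. With disturbances $\mathbf e'=\mathbf Q\mathbf e$, the two models then generate identical data in every $\mathcal E_k$ and under passive observation.*

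*Proof.* The zero pattern says that $\mathbf Q_{U_k,J_k}=0$ for all $k$. Equivalent models have $\ker\mathbf W'_{U_k}=\ker\mathbf W_{U_k}$, so $\mathbf W'\mathbf W^{-1}$ has this pattern. Conversely, the pattern makes $\mathbf Q$ block triangular, so $\mathbf Q_{U_k,U_k}$ is invertible. The system $\mathbf W'_{U_k}\mathbf x=\mathbf e'_{U_k}$ is the system $\mathbf W_{U_k}\mathbf x=\mathbf e_{U_k}$ multiplied by this matrix. The same holds with $V$ in place of $U_k$. □

### 3.2 CANDIDATE TO STRUCTURAL EQUATIONS

For a subspace $E$ of row vectors, let $\operatorname{supp}E$ be the union of the supports of its members. Let $X(E)$ be the smallest set $X$ with $E\subseteq\langle X\rangle$. Faithfulness limits how many variables can be eliminated by combining equations.

**Lemma 2** *If $\mathbf B$ is faithful and $E$ is a nonzero subspace of $L_u$, then*
$$\delta(X(E))\le|\operatorname{supp}E|-\dim E .$$

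*Proof.* Put $X=X(E)\subseteq N_u$ and $C=F(X)\setminus\operatorname{supp}E$. By faithfulness and (1), some $Y\subseteq X$ satisfies
$$\operatorname{rank}\mathbf W_{X,C}=|X\setminus Y|+|F(Y)\cap C| .$$
Let $C_0=C\setminus F(Y)$. Deleting a column lowers the rank by at most one, so $\operatorname{rank}\mathbf W_{X,C_0}\ge|X\setminus Y|$. The rows in $Y$ vanish on $C_0$. Hence the rows of $\mathbf W_{X\setminus Y,C_0}$ are independent.

Every vector $\sum_{j\in X}a_j\mathbf w_j$ in $E$ vanishes on $C_0$, so $a_j=0$ for $j\notin Y$. Minimality of $X$ gives $Y=X$, and therefore $\operatorname{rank}\mathbf W_{X,C}=|C|$. Since $E$ vanishes on $C$,
$$\dim E\le|X|-|C|=|\operatorname{supp}E|-\delta(X).\qquad\square$$

Call a nonzero $\mathbf w\in L_u$ *isolated in $L_u$* if, for every $i\in V$, the only vectors of $L_u$ supported in $\operatorname{supp}\mathbf w\cup\{i\}$ are the multiples of $\mathbf w$. This can be tested from the data.

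**Lemma 3** *Let $\mathbf B$ be faithful. A nonzero $\mathbf w\in L_u$ is isolated in $L_u$ if and only if it is a multiple of some $\mathbf w_j$, $j\in N_u$, such that $\delta(X)>|\mathrm{pa}(j)|$ whenever $\{j\}\subsetneq X\subseteq N_u$.*

*Proof.* Let $\mathbf w$ be isolated, with support $A$. We claim that no $X\subseteq N_u$ satisfies
$$|X|\ge2,\qquad A\subseteq F(X),\qquad\delta(X)\le|A|-1.\tag{3}$$
For such an $X$, the set $F(X)\setminus A$ has at most $|X|-1$ elements. Require a vector of $\langle X\rangle$ to vanish on all but one of them, imposing nothing if the set is empty. These are at most $|X|-2$ constraints. They leave a space of dimension at least two, contradicting isolation.

By Lemma 2, $X=X(\mathbb R\mathbf w)$ has the last two properties in (3). It is therefore a singleton $\{j\}$. Then $A=F(j)$, and the claim gives the stated inequality.

Conversely, suppose $j\in N_u$ and $\mathbf w_j$ is not isolated. Then $\mathbf w_j$ lies in a two-dimensional $E\subseteq L_u$ with $|\operatorname{supp}E|\le|\mathrm{pa}(j)|+2$. We have $\{j\}\subsetneq X(E)\subseteq N_u$, and Lemma 2 gives $\delta(X(E))\le|\mathrm{pa}(j)|$. □

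### 3.3 STRUCTURAL EQUATIONS TO DIRECT EFFECTS

Suppose all rows of $\mathbf W$ are known up to scale and order. An *assignment* gives each variable $u$ a different row $\mathbf v_u$ from this list. Its *value* is $\prod_u|(\mathbf v_u)_u|$, and it is *admissible* if $\mathbf v_u\in L_u$ for all $u$. The next argument follows Rothenhäusler et al. (2015).

**Lemma 4** *If $\mathbf B$ is damped, the true assignment is the unique admissible assignment of largest value. If all cycles have gain below one, it is the unique maximizer among all assignments.*

*Proof.* Rescaling the rows multiplies all values by the same factor, so take $\mathbf v_u=\mathbf w_{\sigma(u)}$ for a permutation $\sigma$. The identity has value one. Each nontrivial cycle of $\sigma$ contributes a factor that is either zero or the gain of a directed cycle. If the assignment is admissible, then $\sigma(u)\in N_u$ for all $u$, so $\sigma^{-1}$ preserves cells and these cycles lie within cells. □

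---

**Program 1** Recovery from experimental effects

*Input:* the response matrices and a bound $\Delta$ on the in-degrees.

1. Form the spaces $L_u$ by (2).
2. For each $u$ and each nonempty $A\subseteq V$ with $|A|\le\Delta+1$, test whether the vectors of $L_u$ supported in $A\cup\{i\}$ form a one-dimensional space for every $i\in V$. If so, record a nonzero vector of $L_u$ supported in $A$.
3. Discard proportional duplicates. If fewer than $n$ vectors remain, return them and report underdetermination.
4. Otherwise find the admissible assignment of largest value, scale the rows to unit diagonal, and return $\mathbf B=\mathbf I-\mathbf W$.

---

Step 2 records exactly the isolated vectors with at most $\Delta+1$ nonzero entries, up to scale. Step 4 is a linear assignment problem. The program uses $m\,n^{\Delta+O(1)}$ arithmetic operations, and $\Delta=n-1$ is always a valid input.

## 4 IDENTIFIABILITY

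The pair condition asks that $N_u$ contain nothing but $u$. It is enough that every enlargement of $\{u\}$ within $N_u$ has a larger boundary.

**Definition 1** *A graph and a set of experiments satisfy the* boundary condition *at $u$ if*
$$\delta(X)>|\mathrm{pa}(u)|\qquad\text{for every }X\text{ with }\{u\}\subsetneq X\subseteq N_u .$$

**Theorem 1** *Let $\mathbf B$ be faithful and damped. It is the only faithful and damped model, on any graph, with its experimental effects if and only if the boundary condition holds at every variable.*

*In that case Program 1 returns $\mathbf B$, and every other equivalent damped model, faithful or not, has strictly more edges. Otherwise Program 1 reports underdetermination, and there are other faithful, damped, equivalent models arbitrarily close to $\mathbf B$.*

This contains the theorem of Eberhardt et al. (2010). Under the pair condition, both assumptions and the boundary condition are vacuous, so every model is identified. For $\mathbf B=0$, which is always faithful and damped, the boundary condition is the pair condition.

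Necessity will follow from a description of the underdetermination. Since $F(X\cup Y)=F(X)\cup F(Y)$ and $F(X\cap Y)\subseteq F(X)\cap F(Y)$,
$$\delta(X\cup Y)+\delta(X\cap Y)\le\delta(X)+\delta(Y).\tag{4}$$
Let $\delta_u$ be the minimum of $\delta(X)$ over $u\in X\subseteq N_u$. By (4), a union of minimizers is a minimizer, so there is a largest one, $K_u$. The boundary condition at $u$ says exactly that $K_u=\{u\}$.

These sets can be computed from the graph by bipartite matching. For $X_0\subseteq N_u$, equation (1) gives
$$\min_{X_0\subseteq X\subseteq N_u}\delta(X)=|F(X_0)|-|N_u|+\nu\bigl(N_u\setminus X_0,\;V\setminus F(X_0)\bigr).$$
A variable $j\in N_u$ belongs to $K_u$ exactly when $X_0=\{u,j\}$ and $X_0=\{u\}$ give the same value.

Let $\mathcal M$ be the linear space of matrices $\mathbf M$ with $\mathbf M_{uj}=0$ for $j\notin K_u$. Let $\Pi$ be the set of cell-preserving permutations with $\pi(u)\in F(K_u)$ for all $u$. Where the denominators are nonzero, define a matrix $\mathbf W'$ with unit diagonal by
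$$\mathbf w'_{\pi(u)}=(\mathbf M\mathbf W)_u\,\big/\,(\mathbf M\mathbf W)_{u,\pi(u)} .\tag{5}$$

**Theorem 2** *Let $\mathbf B$ be faithful, but not necessarily damped.*

*(a) Every faithful model equivalent to $\mathbf B$ has the form (5) for some invertible $\mathbf M\in\mathcal M$ and some $\pi\in\Pi$. For models sufficiently close to $\mathbf B$, one can take $\pi$ to be the identity.*

*(b) For almost every $\mathbf M\in\mathcal M$ and every $\pi\in\Pi$, formula (5) defines a faithful model equivalent to $\mathbf B$.*

*Proof of (a).* Write $\mathbf W'=\mathbf Q\mathbf W$ as in Lemma 1. Since $\det\mathbf Q\ne0$, some permutation $\pi$ has $\mathbf Q_{\pi(u),u}\neq0$ for all $u$. Near $\mathbf B$ the identity will do. Then $u\in N_{\pi(u)}$, so $\pi$ preserves cells.

Let $E_u$ be the span of the rows of $\mathbf W'$ indexed by $K'_{\pi(u)}$. It lies in $L_{\pi(u)}=L_u$, and $|\operatorname{supp}E_u|-\dim E_u=\delta'_{\pi(u)}$. It contains $\mathbf w'_{\pi(u)}$, so $u\in X(E_u)$. Lemma 2 gives
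$$\delta_u\le\delta(X(E_u))\le\delta'_{\pi(u)} .\tag{6}$$
Thus $\sum_u\delta_u\le\sum_u\delta'_u$. Exchanging the two faithful models gives the reverse inequality, so (6) holds with equality for every $u$.

Hence $X(E_u)$ is a minimizer and is contained in $K_u$. It follows that $\mathbf w'_{\pi(u)}\in\langle K_u\rangle$ and $\pi(u)\in F(K_u)$. Take $\mathbf M_{uj}=\mathbf Q_{\pi(u),j}$. □

*Proof of (b).* For almost every $\mathbf M\in\mathcal M$, the matrix $\mathbf M$ is invertible and row $u$ of $\mathbf M\mathbf W$ has support $F(K_u)$. Then (5) is defined, and it gives an equivalent model by Lemma 1. Scaling rows and permuting them within cells preserve the rank equalities that define faithfulness. So fix $X\subseteq N_v$ and $C\subseteq V$. It suffices to show that the rank of $(\mathbf M\mathbf W)_{X,C}$ almost always reaches its matching number.

We use the defect form of Rado's theorem (Rado 1942; Oxley 2011, Chapter 11). Given finite sets of vectors $A_u$, $u\in X$, the largest number of independent vectors obtainable by taking at most one from each set is
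$$\min_{X_0\subseteq X}\Bigl(|X\setminus X_0|+\dim\operatorname{span}\bigcup_{u\in X_0}A_u\Bigr).$$
Let $A_u$ consist of the rows of $\mathbf W_{K_u,C}$, and call this minimum $r$. An optimal selection is realized by a zero-one matrix in $\mathcal M$. Some $r\times r$ minor of $(\mathbf M\mathbf W)_{X,C}$ is therefore a nonzero polynomial in $\mathbf M$, and the rank is almost always at least $r$.

Let $X_0$ attain the minimum, and put $K=\bigcup_{u\in X_0}K_u\subseteq N_v$. By faithfulness and (1), some $Y\subseteq K$ satisfies
$$r=|X\setminus X_0|+|K\setminus Y|+|F(Y)\cap C| ,\tag{7}$$
and no $Y\subseteq K$ makes the right side smaller. Choose such a $Y$ as large as possible.

If $u\in X_0\cap Y$, then $\delta(Y\cap K_u)\ge\delta(K_u)$, so (4) gives $\delta(Y\cup K_u)\le\delta(Y)$. Adding $K_u$ to $Y$ thus enlarges $F(Y)$ by no more than it enlarges $Y$, and does not increase (7). By maximality, $K_u\subseteq Y$.

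The rows of $\mathbf M\mathbf W$ indexed by $X_0\cap Y$ are therefore supported in $F(Y)$. As $X_0\subseteq K$, the matching number of $(\mathbf M\mathbf W)_{X,C}$ is at most
$$|X\setminus X_0|+|X_0\setminus Y|+|F(Y)\cap C|\le r .\qquad\square$$

*Proof of necessity in Theorem 1.* Suppose $K_u\ne\{u\}$. Then almost every $\mathbf M\in\mathcal M$ is not diagonal. Apply Theorem 2(b) with $\pi$ the identity and such an $\mathbf M$ arbitrarily close to $\mathbf I$. The resulting model is faithful and equivalent to $\mathbf B$. It differs from $\mathbf B$ because $\mathbf W$ is invertible, and it is damped because damping is an open condition.

Since $u\in N_v$ implies $N_u\subseteq N_v$, Lemma 3 shows that $\mathbf w_u$ is isolated in no $L_v$. Program 1 records only multiples of rows of $\mathbf W$, so it finds fewer than $n$. □

*Proof of sufficiency in Theorem 1.* By Lemma 3, the isolated vectors are exactly the nonzero multiples of the $n$ rows of $\mathbf W$. By Lemma 4, Program 1 returns $\mathbf B$. An equivalent faithful model $\mathbf B'$ has the same spaces $L_u$, so by Lemma 3 these $n$ vectors are also its rows, up to scale and order. If it is damped, Lemma 4 gives $\mathbf B'=\mathbf B$.

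Now let $\mathbf B'$ be any equivalent damped model, and choose $\pi$ as in the proof of Theorem 2(a). Lemma 2, applied to $E=\mathbb R\mathbf w'_{\pi(u)}$, gives
$$|\mathrm{pa}'(\pi(u))|\ge\delta(X(E))\ge|\mathrm{pa}(u)| .$$
The last inequality is strict unless $X(E)=\{u\}$. If $\mathbf B'$ has no more edges than $\mathbf B$, the rows of $\mathbf W'$ and $\mathbf W$ therefore agree up to scale and order. Lemma 4 again gives $\mathbf B'=\mathbf B$. □

Once $\mathbf B$ is known, passive observations give the joint distribution of $\mathbf e=\mathbf W\mathbf x$, and hence the confounding. When the boundary condition fails, Lemma 1 shows that even the full distributions do not distinguish the alternatives.

Theorem 2 also measures the underdetermination. Faithfulness reduces the number of free parameters from $\sum_u(|N_u|-1)$ to $\sum_u(|K_u|-1)$.

It settles the local identifiability of single coefficients as well. By (5), $\mathbf B_{ui}$ is the same in all faithful equivalent models near $\mathbf B$ exactly when $\mathbf W_{K_u,\{i,u\}}$ has rank one. By faithfulness, this happens exactly when $i\notin F(K_u)$, or when neither $i$ nor $u$ lies in $F(K_u\setminus\{u\})$.

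One might hope to gain more by excluding other coincidences. No exclusion of a null set removes the freedom found in Theorem 2.

**Proposition 1** *For each graph, fix a Lebesgue null set of its coefficient matrices. On any graph, for almost every $\mathbf B$ and almost every $\mathbf M\in\mathcal M$, the model (5) with $\pi$ the identity lies outside all these sets.*

*Proof.* The polynomial map $(\mathbf M,\mathbf B)\mapsto\mathbf M(\mathbf I-\mathbf B)$ takes values in the space of matrices whose row $u$ is supported in $F(K_u)$. We show that its derivative at $(\mathbf I,\mathbf B)$ is onto when $\mathbf B$ is faithful.

The rows of the derivative vary independently. Row $u$ ranges over $\langle K_u\rangle+\mathbb R^{\mathrm{pa}(u)}$, which contains $\mathbb R^{F(u)}$. Put $C=F(K_u)\setminus F(u)$. For $Y\subseteq K_u$,
$$|K_u\setminus Y|+|F(Y)\cap C|\ \ge\ |K_u|+\delta(Y\cup\{u\})-|F(u)|\ \ge\ |C| .$$
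By (1) and faithfulness, $\mathbf W_{K_u,C}$ has full column rank. The derivative is thus onto.

Being polynomial, the map is a submersion almost everywhere, so preimages of null sets are null. Apply this to the matrices that have a smaller support or that normalize to an excluded model, and use Fubini's theorem. □

## 5 SPARSE NETWORKS

We now ask how few variables need to be manipulated. Throughout this section, failure or success of the boundary condition translates by Theorem 1 into failure or success of identification for faithful, damped coefficients. We begin with an explicit family that includes the second ring of the introduction.

**Proposition 2** *Let $n$ be prime and $V=\mathbb Z_n$. Suppose $F(u)=u+A$ for all $u$, where $0\in A$, $|A|=d+1\ge3$, and $A$ is not an arithmetic progression modulo $n$. Any two experiments with disjoint intervention sets of size $d+2$ satisfy the boundary condition at every variable.*

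*Proof.* Each $N_u$ misses one of the two intervention sets, so we need only consider sets with $2\le|X|\le n-d-2$. The Cauchy–Davenport inequality $|X+A|\ge\min(n,|X|+|A|-1)$ gives $\delta(X)\ge d$. Vosper (1956) proved that if $|X|,|A|\ge2$ and $|X+A|=|X|+|A|-1\le n-2$, then both sets are arithmetic progressions. Hence $\delta(X)>d$. □

For the second ring, $A=\{0,-1,-3\}$ is not a progression when $n\ge 11$. For the first, $\delta(\{u-1,u\})=2$, so the pair condition is needed for every pair $(u-1,u)$.

Small experiments also suffice for typical sparse graphs.

**Theorem 3** *Fix $\Delta$, and let $n>\Delta$ and $d_1,\dots,d_n\le\Delta$. Draw each $\mathrm{pa}(u)$ independently and uniformly among the $d_u$-element subsets of $V\setminus\{u\}$. Let the experiments be fixed before the graph is drawn, and let $p$ be the probability that the boundary condition fails at some variable.*

*(a) Suppose at most $s$ variables are ever randomized, with $s$ fixed. Then $\liminf_{n\to\infty}p\ge e^{-\Delta s}$. If all $d_u$ equal $2$, then $\liminf_{n\to\infty}p\ge2/3$.*

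*(b) Suppose $J_1$ and $J_2$ are disjoint and have at least $s$ elements each, and the pair condition holds for all $(j,u)$ with $d_j\le2$. Then*
$$p\le c_\Delta\,(1/n+0.95^s),$$
*where $c_\Delta$ depends only on $\Delta$. In particular, if all $d_j\ge3$, the bound holds with these two experiments alone.*

*Proof of (a).* Let $S$ be the set of randomized variables. For $u\notin S$ we have $N_u=V\setminus S$. The condition fails if no variable outside $S$ has a parent in $S$, since then $\delta(V\setminus S)=0$. For large $n$ this has probability at least $(1-\Delta s/(n-1))^n$, which tends to $e^{-\Delta s}$.

If all $d_u=2$, two variables outside $S$ that are parents of each other form a set with $\delta\le2$, which violates the condition. The number $T$ of such pairs has $ET\to2$. Disjoint pairs are independent, and overlapping pairs contribute $O(1/n)$ to $E[T(T-1)]$, so $ET^2\to6$. Hence $P(T>0)\ge(ET)^2/ET^2\to2/3$. □

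*Proof of (b).* Suppose $X$ violates the condition at $u$. Put $X^-=X\setminus\{u\}$ and $t=|X^-|\ge1$. Since $X^-\subseteq N_u\setminus\{u\}$, its members all have at least three parents, and it misses $J_1$ or $J_2$.

*Sets with $t\le0.6n$.* As $\delta(X)\le d_u$, we have $|F(X)\setminus F(u)|\le t$. So $F(X)\subseteq F(u)\cup Z$ for some $t$-element set $Z$.

Fix $u$ and condition on its parents. There are at most $(en/t)^t$ choices of $Z$, and then at most $\binom{t+\Delta}{t}\le(t+1)^\Delta$ choices of $X^-$. Each member of $X^-$ lies in $F(u)\cup Z$ and must draw all its parents from that set. These events are independent, and each has probability at most $((t+\Delta+1)/n)^3$.

Now $(1+(\Delta+1)/t)^{3t}\le e^{3\Delta+3}$, and $et^2/n^2<0.98$ in this range. Summing over $u$ and $t$, the total probability is at most
$$n\,e^{3\Delta+3}\sum_{1\le t\le0.6n}(t+1)^\Delta\Bigl(\frac{et^2}{n^2}\Bigr)^t\le\frac{e^{3\Delta+4}}{n}\sum_{t\ge1}(t+1)^{\Delta+2}\,0.98^{\,t-1}=O(1/n).$$

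*Sets with $t>0.6n$.* Fix $i\in\{1,2\}$, put $S=J_i\cup\{j:d_j\le2\}$, and consider violations with $X^-\cap S=\emptyset$. Let $D=\Delta+1$. By enlarging $c_\Delta$ we may assume $s>D$.

Thin the graph by keeping three uniformly chosen parents of each variable outside $S$, and none for variables in $S$. The retained parent sets are independent and uniform. In the thinned graph, the boundary $R$ of $X^-$ has at most $D$ elements.

Let $Y$ consist of $S\setminus R$ and everything reachable from it by directed paths avoiding $R$. Such a path cannot enter $X^-$. Hence $y=|Y|$ satisfies $s-D\le y<0.4n$.

Let $Z$ be the set of children of members of $Y$. It is disjoint from $S$, and
$$Y\subseteq S\cup Z\subseteq Y\cup R .$$
Thus $z=|Z|$ satisfies $y\le|S|+z\le y+D$, and in particular $z<y$.

Given $y$, there are at most $D+1$ values of $z$. For each there are at most $(n-1)^z/z!$ choices of $Z$, and then at most $\binom{y+D}{y}\le(y+1)^D$ choices of $Y$. Every member of $Z$ must have a parent in $Y$, and no variable outside $S\cup Z$ may have one. For fixed $Y$ and $Z$ this has probability at most
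$$\Bigl(\frac{3y}{n-1}\Bigr)^{z}\Bigl(1-\frac yn\Bigr)^{3(n-y-D)} .$$

Since $z<y$, we have $(3y)^z/z!\le(3y)^y/y!\le(3e)^y$. For $\alpha=y/n\le0.4$, we have $(1-\alpha)^{-3}\le5$ and
$$-(1-\alpha)\log(1-\alpha)\ge\alpha(1-\alpha)(1+\alpha/2)\ge0.72\,\alpha .$$
The last inequality gives $(1-\alpha)^{3(n-y)}\le e^{-2.16y}$. Summing over both values of $i$, the total probability is at most
$$2(D+1)5^D\sum_{y\ge s-D}(y+1)^D\,(3e^{-1.16})^y .$$
As $3e^{-1.16}<0.941$, this is $O(0.95^s)$, with a constant depending only on $\Delta$. □

With in-degrees between three and $\Delta$, and $n$ large, $\Theta(\log(1/\varepsilon))$ manipulated variables are thus necessary and sufficient for a small failure probability $\varepsilon$. Part (a) shows that three cannot be replaced by two. The number of experiments is also optimal: after a single experiment some variable has $N_u=V$, and $\delta(V)=0$.

## 6 UNCERTAIN INTERVENTIONS

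In practice a treatment may act on unknown variables in an unknown way (Eaton and Murphy 2007). Suppose experiment $k$ preserves the equations of $U_k$ and the means of their disturbances, but may alter the equations of $J_k$ arbitrarily. As the treatment is varied, the changes in the mean of $\mathbf x$ lie in the *response space* $\ker\mathbf W_{U_k}$.

We assume that these changes span the response space. This is so for the surgical and the soft interventions of Eberhardt et al. (2010). The response spaces are now the only data.

**Theorem 4** *Consider pairs $(\mathbf B,(J_k)_{k\le m})$ in which $\mathbf B$ is a faithful model relative to the sets $J_k$ and all directed cycles have gain below one. Among these, a pair is determined by its response spaces if and only if the boundary condition holds at every variable.*

*Proof of necessity.* The nearby alternatives of Theorem 1 have the same targets and the same response spaces. The bound on the gains is an open condition. □

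*Proof of sufficiency.* For $I\subseteq\{1,\dots,m\}$, the row vectors that annihilate the response spaces indexed by $I$ form the space $L(I)=\langle\bigcap_{k\in I}U_k\rangle$.

The sum $\sum_{k\notin I}L(I\cup\{k\})$ is a proper subspace of $L(I)$ exactly when some $u$ has $\{k:u\in U_k\}=I$. In that case $L(I)=L_u$. So the response spaces determine the collection of spaces $L_u$, although without their labels.

Isolation does not depend on the labels. By Lemma 3 we obtain $n$ independent vectors, which must be the rows, up to scale and order, of every faithful model that explains the data with any targets. The second part of Lemma 4 then determines $\mathbf B$. Finally, $u\in U_k$ exactly when $\mathbf w_u$ annihilates the $k$th response space. □

## 7 CONCLUSIONS

The pair condition is what must be paid to identify all linear cyclic models with latent variables at once. For a faithful and damped model on a given graph, the exact requirement is the boundary condition. It can be verified from the experimental effects without knowing the graph, and on the sparse networks of Section 5 it is met by experiments whose size does not grow with the system. When it fails, the sets $K_u$ describe what remains undetermined.

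Two questions remain open. Program 1 is exponential in the largest in-degree, and we do not know whether this is avoidable. We have also given no finite-sample guarantees. Effects may decay along long paths, so manipulating fewer variables can be expected to require more samples, and this trade-off has yet to be quantified.

## References

Adams, J., N. Hansen, and K. Zhang (2021). Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. In *NeurIPS '21*.

Dai, H., I. Albrecht, P. Spirtes, and K. Zhang (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. In *ICLR '26*. arXiv:2603.04780.

Eaton, D. and K. Murphy (2007). Exact Bayesian structure learning from uncertain interventions. In *AISTATS '07*.

Eberhardt, F., P. O. Hoyer, and R. Scheines (2010). Combining experiments to discover linear cyclic models with latent variables. In *AISTATS '10*, pp. 185–192.

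Hoffman, A. J. and S. T. McCormick (1984). A fast algorithm that makes matrices optimally sparse. In *Progress in Combinatorial Optimization*. Academic Press.

Hyttinen, A., F. Eberhardt, and P. O. Hoyer (2010). Causal discovery for linear cyclic models with latent variables. In *PGM '10*.

Hyttinen, A., F. Eberhardt, and P. O. Hoyer (2012). Learning linear cyclic causal models with latent variables. *J. Mach. Learn. Res. 13*, 3387–3439.

Hyttinen, A., F. Eberhardt, and P. O. Hoyer (2013). Experiment selection for causal discovery. *J. Mach. Learn. Res. 14*, 3041–3071.

Lacerda, G., P. Spirtes, J. Ramsey, and P. O. Hoyer (2008). Discovering cyclic causal models by independent components analysis. In *UAI '08*, pp. 366–374.

Oxley, J. (2011). *Matroid Theory* (2nd ed.). Oxford University Press.

Pfister, N. and J. Peters (2022). Identifiability of sparse causal effects using instrumental variables. In *UAI '22*. arXiv:2203.09380.

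Rado, R. (1942). A theorem on independence relations. *Quart. J. Math. 13*, 83–89.

Rothenhäusler, D., C. Heinze, J. Peters, and N. Meinshausen (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. In *NIPS '15*.

Vosper, A. G. (1956). The critical pairs of subsets of a group of prime order. *J. London Math. Soc. 31*, 200–205.

Wai, H.-T., A. Scaglione, U. Harush, B. Barzel, and A. Leshem (2016). RIDS: Robust identification of sparse gene regulatory networks from perturbation experiments. arXiv:1612.06565.
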